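\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{Plug-and-Play Economic Dispatch in DC Microgrids: A Converse Theorem and the Exact Voltage Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines which steady states a dc microgrid controller can enforce if it must be plug-and-play, meaning globally stable on every connected network of RL lines, shunt capacitors, and constant-impedance and constant-current loads with at least one resistive load. The controller is finite-dimensional, time-invariant and locally Lipschitz, and it measures only the generator terminals. It may be nonlinear and centralized. We prove that the attainable sets of steady-state voltages and currents are exactly the maximal monotone ones: any violation of monotonicity is exposed by a transformerless ladder network. We then compute the voltage cost of economic current dispatch with strictly convex costs and capacity limits. Optimal dispatch under all generator voltage differences up to $\Delta$ is possible if and only if the permitted voltage band has width at least $\Lambda\Delta$. Here $\Lambda$ is half the total variation of the participation factors plus an explicit boundary term. Moreover, a weighted average voltage can be held at its nominal value only if the participation factors are constant and equal to the weights. For piecewise quadratic costs, a distributed passivity-based controller attains the narrowest band for all positive gains, without time-scale separation. Its stability persists locally under constant power loads that are dominated by the resistive load at their bus.
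\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{hotovoltaic} units, batteries and electronic loads are increasingly joined in dc microgrids (MGs), where a few voltage-controlled distributed generators (DGs) supply whatever current the other devices draw \cite{Meng}. The control of these DGs has three aims. The demand should be shared at minimum cost, and the voltages should stay in a narrow band. In addition, the system should be stable whatever lines and loads are connected. The last property is called \textit{plug-and-play} (PnP) operation.

The first two aims are known to compete, because prescribed currents flow through lines only if the generator voltages differ \cite{SimpsonPorco}. If these differences can reach $\Delta$, the band must be at least $\Delta$ wide. This article shows that the third aim has a voltage cost of its own, and computes it.

\subsection{Existing Literature and Research Gap}
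Proportional current sharing with regulation of a weighted average voltage is achieved in \cite{Trip,Nahata} under conditions that do not involve the line parameters. A consensus law for power sharing, which preserves a weighted geometric mean of the voltages, is analyzed in \cite{DePersis}. Abdolmaleki and Bergna-Diaz \cite{Source} extend current sharing to economic dispatch with quadratic costs $\alpha_iI_i^2+\beta_iI_i$ plus constants, and without capacity limits. Their port-Hamiltonian controller is globally stable for all network parameters in the absence of constant power loads. The average voltage that it regulates has the weights $1/\alpha_i$, so the voltage objective is set by the costs. This coupling is the starting point of the present work.

Recent schemes with richer objectives come with weaker stability guarantees. In \cite{Skaga}, voltage containment is combined with near-optimal current sharing, and global stability is proved under tuning conditions and time-scale separation. In \cite{Chen}, power dispatch with output limits is combined with a nominal mean voltage. Stability there depends on the operating point and the communication weights, and a determinant condition is shown to be necessary. These works leave open whether a better design could restore the network-independent guarantee of \cite{Source}.

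Answering this question requires a condition that every PnP controller must satisfy. Monotone steady-state relations are a familiar ingredient of \textit{sufficient} conditions \cite{Minty60,Hines,Burger}, and sufficient conditions other than passivity are also available for dc MGs \cite{Laib}. Converse passivity theorems are known for linear systems \cite{Colgate,Khong}. A nonlinear version is given in \cite{Stramigioli}, where the environment may be any passive system. None of these covers a saturating controller whose environment is a linear, time-invariant MG without transformers.

\subsection{Contributions}
The results concern finite-dimensional, time-invariant, locally Lipschitz controllers that measure only the generator terminals. PnP refers to the network model of \cite{Source} without constant power loads and with no bounds on its parameters.

First, we prove that the steady-state sets of PnP controllers are exactly the maximal monotone sets (Theorem~1). Thus one inequality between pairs of operating points decides whether a steady-state objective is compatible with PnP operation.

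Second, we find the narrowest voltage band that permits exact economic current dispatch (Theorem~2). Its width is $\Lambda\Delta$, where $\Lambda$ depends only on the dispatch curve. For $n$ DGs, $\Lambda<2$ if no limit is active and the costs are quadratic, $\Lambda$ grows like $\ln n$ for equal quadratic costs with distinct ratings, and $\Lambda=n+1$ for merit-order dispatch. It follows that the weights of \cite{Source} are forced, and that no PnP controller can keep a weighted average voltage nominal once the participation factors vary with the demand. The bound is continuous in the dispatch error, and it extends to piecewise linear power dispatch to first order in $\Delta$.

Third, for piecewise quadratic costs with capacity limits, we give a distributed PnP controller that attains the narrowest band (Theorem~3). It superposes saturated consensus layers with staggered voltage set points. It draws on the port-Hamiltonian view of primal--dual dynamics \cite{Stegink,Source} and on the staggered thresholds of dc-bus signaling \cite{DBS}.

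Section~II states the model and the objectives. Section~III characterizes the attainable steady states, and Section~IV derives the narrowest band. Section~V presents the distributed controller. Section~VI evaluates the band in several cases, and Section~VII concludes.

In what follows, $\one$ is the all-one vector, $e_i$ is the $i$th unit vector, and $|\cdot|$ is the Euclidean norm. A bar marks an equilibrium value and a tilde marks the deviation from it. GAS stands for globally asymptotically stable. The \textit{spread} of a vector is $\spr V=\max_iV_i-\min_iV_i$. We use two elementary bounds. If $\one^\top r=0$, and if $p\ge0$ with $\one^\top p=1$, then
\begin{equation}\label{elem}
|r^\top V|\le\tfrac12\|r\|_1\spr V,\quad |V_i-p^\top V|\le(1-p_i)\spr V.
\end{equation}

\section{Microgrid Modeling and Control Objectives}
\subsection{Electric Network, Loads, and Controllers}
Let $V,I\in\R^n$, $n\ge2$, be the DG voltages and injected currents. Each DG feeds one bus through an RL connector. With bus voltages $U$, line currents $I_e$, and incidence matrices $\mathcal B_g$ and $\mathcal B_e$, the network model of \cite{Source} is
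\begin{subequations}\label{net}
\begin{align}
L_g\dot I&=V-\mathcal B_g^\top U-R_gI,\label{neta}\\
L_e\dot I_e&=-\mathcal B_e^\top U-R_eI_e,\label{netb}\\
C\dot U&=\mathcal B_eI_e+\mathcal B_gI-GU-I^{\rm cte}-\mathrm{col}\{P_k/U_k\}.
\end{align}
\end{subequations}
The matrices $L_g,L_e,R_g,R_e,C$ are diagonal and positive definite, and $G=\mathrm{diag}\{G_k\}$ with $G_k\ge0$. The entries of $I^{\rm cte}$ may have either sign, since they include grid-following sources.

\textit{Definition 1:} A network \eqref{net} is \textit{admissible} if its bus graph is connected, $G\ne0$, and all $P_k=0$.

For constant $V$, an admissible network has a unique state of rest, in which
\begin{equation}\label{dc}
I=YV+I^0,\qquad Y=Y^\top\succ0.
\end{equation}
Indeed, $V^\top YV$ is the power dissipated when $I^{\rm cte}=0$, and it vanishes only for $V=0$.

\textit{Assumption 1:} The DGs and their controls form a finite-dimensional system
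\begin{equation}\label{ctrl}
\dot\xi=f(\xi,I),\qquad V=h(\xi,I),
\end{equation}
where $f$ and $h$ are locally Lipschitz and do not depend on the network.

We call \eqref{ctrl} the \textit{controller}. It may include averaged converter models, saturations and any number of control layers, and it may use the currents and costs of all DGs. A linear conserved quantity, such as a sum of consensus integrators, is regarded as fixed and is removed from $\xi$. The \textit{operating set} of the controller is
\[
\mathcal S=\{(h(\xi,I),I):f(\xi,I)=0\}.
\]
The port values of the closed-loop equilibria are the points of $\mathcal S$ that satisfy \eqref{dc}.

\textit{Definition 2:} A controller is \textit{PnP} if, for every admissible network, the set of closed-loop equilibria is nonempty, compact and GAS, and all its points have the same network state $(I,I_e,U)$.

This is the kind of guarantee given in \cite[Cor.~1]{Source}, except that the internal state of the controller need not be unique.

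\textit{Definition 3:} A set of pairs $(V,I)$ is \textit{monotone} if any two of its points satisfy
\begin{equation}\label{mono}
(V-V')^\top(I-I')\le0.
\end{equation}
It is \textit{maximal} if it lies in no larger monotone set.

The sign in \eqref{mono} reflects that $I$ leaves the DGs. By Zorn's lemma, every monotone set lies in a maximal one.

\subsection{Economic Dispatch and the Voltage Band}
Let the costs $\mathcal C_i$ be continuous and strictly convex, and let $[d_-,d_+]$ be an interval of feasible total demands. The \textit{dispatch curve} is
\[
\gamma(d)=\arg\min\Big\{\sum_i\mathcal C_i(I_i):\one^\top I=d,\ I_i^-\le I_i\le I_i^+\Big\}.
\]
Each $\gamma_i$ is nondecreasing, and $\one^\top\gamma(d)=d$. Only these two properties are used, so linear costs with a fixed merit order are covered too. For piecewise quadratic costs, $\gamma$ is piecewise linear.

The \textit{participation factors} $p=\gamma'$ satisfy $p\ge0$ and $\one^\top p=1$. Let $\ell\in[0,\infty]$ be half the sum of the total variations of the measures $\gamma_i''$ on $(d_-,d_+)$, with $\ell=\infty$ if one of them is not a finite measure. If $\ell<\infty$, take $p$ right-continuous on $[d_-,d_+)$ and left-continuous at $d_+$, and define
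\begin{equation}\label{Lambda}
\Lambda=\ell+2-\min_ip_i(d_-)-\min_ip_i(d_+).
\end{equation}
If $\ell=\infty$, put $\Lambda=\infty$.

\textit{Definition 4:} Let $\Delta>0$. A controller \textit{dispatches with margin $\Delta$ in the band} $[V^-,V^+]$ if, for every $d\in[d_-,d_+]$ and every $s\in\R^n$ with $\spr s\le\Delta$, there is a scalar $c$ such that $V=s+c\one$ satisfies
\[
(V,\gamma(d))\in\mathcal S,\qquad V^-\le V_i\le V^+\quad\forall i.
\]

\textit{Remark 1:} Consider a connected network with constant-current loads of total $d$. Injecting $\gamma(d)$ fixes the DG voltages up to a common constant, and every pattern $s$ arises from some such network. Definition~4 therefore asks for an optimal equilibrium inside the band whenever the optimal currents need voltage differences of at most $\Delta$. Without a stability requirement, a band of width $\Delta$ would suffice.

\section{Steady States of Plug-and-Play Controllers}
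We begin with the usual passivity argument for sufficiency. The rest of the section proves necessity. The idea is to attach a ladder with one lightly damped mode, into which a non-monotone controller pumps energy.

\subsection{A Sufficient Condition}
\textit{Lemma 1:} Suppose that there are a matrix $Q\succ0$ and a continuous function $\varrho(\xi,I)\ge0$ with two properties.
\begin{enumerate}
\item[(i)] Relative to every steady state of the controller,
$\tilde\xi^\top Qf(\xi,I)\le-\tilde V^\top\tilde I-\varrho(\xi,I)$.
\item[(ii)] Every bounded solution of \eqref{ctrl} with constant $V$, constant $I$ and $\varrho=0$ is constant.
\end{enumerate}
Consider an admissible network for which the set of closed-loop equilibria is nonempty and bounded. Then this set is compact and GAS, its points share one network state, and every solution converges to one of them.

\textit{Proof:} Fix any equilibrium and put
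\[
H=\tfrac12\big(\tilde\xi^\top Q\tilde\xi+\tilde I^\top L_g\tilde I+\tilde I_e^\top L_e\tilde I_e+\tilde U^\top C\tilde U\big).
\]
By (i) and \eqref{net},
\begin{equation}\label{Hdot}
\dot H\le-\varrho-\tilde I^\top R_g\tilde I-\tilde I_e^\top R_e\tilde I_e-\tilde U^\top G\tilde U.
\end{equation}
Hence all solutions are bounded. The distance to the equilibrium set, in the norm defined by $H$, does not increase.

Along a solution with constant $H$ we have $\varrho=0$, $\tilde I=0$, $\tilde I_e=0$ and $G\tilde U=0$. By \eqref{netb} and connectedness, $\tilde U$ is a multiple of $\one$, so $\tilde U=0$. Then \eqref{neta} gives $\tilde V=0$. By (ii), this solution is an equilibrium with the same network state.

This applies to every other equilibrium and to the limit set of every solution. Each solution thus accumulates at an equilibrium. It converges to that equilibrium, because the function $H$ centered there is nonincreasing. \qed

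\subsection{Response to Slowly Varying Loads}
Consider a system $\dot x=F(x,J)$ with input $J\in\R^n$ and linear output $U=\Pi x\in\R^n$. It will represent an MG with load currents $J$ and bus voltages $U$.

\textit{Assumption 2:} $F$ is locally Lipschitz. For every constant $J$, the set $\mathcal E(J)$ of equilibria is nonempty, compact and GAS, and $\Pi x$ takes a single value $\Psi(J)$ on it.

The next lemma is a version of the classical results on slowly varying systems \cite[Ch.~9]{Khalil}. We include a proof because no uniformity in $J$ is assumed.

\textit{Lemma 2:} Under Assumption~2, $\Psi$ is continuous. Moreover, for every compact $K\subset\R^n$ and every $\delta>0$ there is $\nu>0$ with the following property. If $x(0)\in\mathcal E(J(0))$, then $|U-\Psi(J)|\le\delta$ for as long as $J(t)\in K$ and $|\dot J|\le\nu$.

\textit{Proof:} Fix $J_0$. By the converse Lyapunov theorem for compact GAS sets \cite{LSW}, there is a smooth proper function $W\ge0$ that vanishes exactly on $\mathcal E(J_0)$ and satisfies $\nabla W^\top F(\cdot,J_0)<0$ elsewhere. Given $c>0$, we have $\nabla W^\top F(\cdot,J)<0$ on $\{W=c\}$ for all $J$ in an open neighborhood $N$ of $J_0$. For these constant $J$, the set $\Omega=\{W<c\}$ is forward invariant. So $\mathcal E(J)$ meets its closure but misses $\{W=c\}$.

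The set $\mathcal E(J)$ is connected, since otherwise the basins of two pieces would split the state space into disjoint open sets. Hence $\mathcal E(J)\subset\Omega$ for $J\in N$. As $c\to0$, $\Omega$ shrinks to $\mathcal E(J_0)$. It follows that $\Psi$ is continuous and that $\mathcal G=\{(x,J):J\in K,\ F(x,J)=0\}$ is compact.

Now restrict $J$ to $K$ and consider the frozen flow $\dot x=F(x,J)$, $\dot J=0$. Unions of sets $\Omega\times(N\cap K)$ give arbitrarily small, relatively open, forward invariant neighborhoods of $\mathcal G$. Choose a bounded one, $O_1$, on which $|\Pi x-\Psi(J)|\le\delta/2$. Choose a second one, $O_2$, whose closure lies in $O_1$. Every point of $\overline{O}_1$ eventually enters $O_2$. By compactness, the frozen flow maps $O_1$ into $O_2$ at some common time $T$.

By Gronwall's inequality, a true trajectory $(x,J)$ starting in $O_1$ stays within $O(\nu)$ of the frozen one for time $T$, uniformly in the starting point. For small $\nu$ it therefore satisfies $|\Pi x-\Psi(J)|\le\delta$ during this time and ends in $O_1$. The claim follows by induction. \qed

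\subsection{A Ladder With One Undamped Mode}
Let $b\in\R^n$ have at least one positive entry. We attach an \textit{arm} to each terminal $i$ with $b_i\ne0$.
\begin{itemize}
\item If $b_i>0$, a line of inductance $1/b_i$ leads to an \textit{end bus} of capacitance $b_i$.
\item If $b_i<0$, a line of inductance $1/|b_i|$ leads to a \textit{middle bus} of capacitance $2|b_i|$. A second line, of inductance $2/|b_i|$, leads on to an end bus of capacitance $|b_i|$.
\end{itemize}
The end buses are joined in a path by \textit{ties} of unit resistance and unit inductance. For the moment the arms are lossless. Let $z$ collect the line currents, oriented away from the terminals in the arms, and the voltages of the new buses. Then
\[
M\dot z=(S-D)z+BU.
\]
Here $M\succ0$ is diagonal, $S=-S^\top$, and $D$ is the diagonal $0/1$ matrix selecting the ties. The currents drawn from the terminals are $B^\top z$.

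Let $e_V$ equal $1$ at the end buses, $-1$ at the middle buses, and $0$ on all lines. Let $e_I$ equal $b_i$ on the first line of arm $i$, $|b_i|$ on its second line if there is one, and $0$ elsewhere. Substitution gives
\begin{equation}\label{mode}
\begin{gathered}
Se_V=-Me_I,\quad Se_I=Me_V,\quad De_V=De_I=0,\\
B^\top e_V=0,\qquad B^\top e_I=b.
\end{gathered}
\end{equation}
In particular, $e_V^\top Me_V=e_I^\top Me_I=:m_0$ and $e_V^\top Me_I=0$.

\textit{Lemma 3:} The $M$-orthogonal complement $\mathcal Z$ of $e_V$ and $e_I$ is invariant under $A=M^{-1}(S-D)$, and $A$ is Hurwitz on $\mathcal Z$.

\textit{Proof:} Invariance follows from \eqref{mode}. If $Az=\lambda z$ with $z\neq0$, then $(\mathrm{Re}\,\lambda)\,z^*Mz=-z^*Dz\le0$. Suppose that $\mathrm{Re}\,\lambda=0$. Then the ties carry no current, so all end buses have the same voltage $u$. Reading each arm backward from its end bus determines all entries of $z$ as multiples of $u$. Thus $u\ne0$, and the eigenspace is one-dimensional. An arm with $b_i>0$ gives $(\lambda^2+1)u=0$. Hence $\lambda=\pm\mathrm j$, and $z$ is a multiple of $e_V\pm\mathrm je_I$, which is not in the complexification of $\mathcal Z$. \qed

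We now scale the ladder with two parameters $\eta\in(0,1)$ and $\omega>0$. Divide the inductances by $\eta\omega$ and multiply the capacitances by $\eta/\omega$. Give the ties resistance $1/\eta$ and the arm lines resistance $\eta$. All resistances are now positive.

Fix $\bar J\in\R^n$. With terminal voltages $\Psi(\bar J)$, the scaled ladder has a unique state of rest, in which it draws some currents $J^*$. Attach it to the system together with the constant loads $\bar J-J^*$. From now on, $z$ collects the deviations of the ladder currents from rest and $\eta$ times the deviations of its voltages. With a prime denoting differentiation in $\tau=\omega t$, the interconnection is
\begin{subequations}\label{loop}
\begin{align}
\dot x&=F(x,J),\qquad J=\bar J+B^\top z,\\
Mz'&=(S-D)z+\eta\big[B(U-\Psi(\bar J))-\eta D_1z\big],\label{loopb}
\end{align}
\end{subequations}
where $D_1$ selects the arm currents. Its behavior is governed by the describing function
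\[
\mathcal N(\bar J,b)=\int_0^{2\pi}\cos\vartheta\;b^\top\Psi(\bar J+b\cos\vartheta)\,d\vartheta.
\]
Since $\mathcal N(\bar J,-b)=\mathcal N(\bar J,b)$, requiring a positive entry in $b\ne0$ is no restriction.

\textit{Proposition 1:} Let Assumption~2 hold and let $\mathcal N(\bar J,b)>0$. Then there are $\eta$ and $\omega$ for which $\mathcal E(\bar J)\times\{0\}$ is not GAS for \eqref{loop}.

\textit{Proof:} Write $z=a_Ve_V+a_Ie_I+z_s$ with $z_s\in\mathcal Z$, and put $a=(a_V^2+a_I^2)^{1/2}$. By \eqref{mode} and \eqref{loopb},
\begin{equation}\label{osc}
\begin{aligned}
a_V'&=a_I,\\
a_I'&=-a_V+\frac{\eta}{m_0}\big[b^\top(U-\Psi(\bar J))-\eta e_I^\top D_1z\big].
\end{aligned}
\end{equation}
Suppose that the set is GAS for all $\eta$ and $\omega$. We derive a contradiction in three steps.

\textit{Step 1: a solution whose largest amplitude is one.} Fix $\bar x\in\mathcal E(\bar J)$ and start from $(\bar x,\alpha e_V)$, where $\alpha\in[0,1]$. The quantity $\sup_{\tau\ge0}a(\tau)$ is continuous in $\alpha$. Indeed, solutions depend continuously on $\alpha$ over finite times, and asymptotic stability keeps the tails of nearby solutions uniformly small. This quantity is $0$ at $\alpha=0$ and at least $1$ at $\alpha=1$, so it equals $1$ for some $\alpha$. For that solution $a\to0$. Hence
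\begin{equation}\label{maxamp}
a(\tau)\le1\ \ \forall\tau\ge0,\qquad a(\tau_0)=1\ \text{ for some }\tau_0.
\end{equation}

\textit{Step 2: tracking.} Let $K=\{\bar J+B^\top z:a\le1,\ |z_s|\le1\}$, a compact set independent of $\eta$ and $\omega$. The solution of Step~1 has $z_s(0)=0$, $J(0)=\bar J$ and $U(0)=\Psi(\bar J)$. Let $[0,\tau_1)$ be the maximal interval on which $|z_s|<1$ and $|U-\Psi(J)|<1$.

On this interval $J\in K$, and the bracket in \eqref{loopb} is bounded independently of $\eta$ and $\omega$. By Lemma~3 there are constants $c_1,c_2$, independent of $\eta$ and $\omega$, such that $|z_s|\le c_1\eta$ and $|J'|\le c_2$. Take $\eta<1/c_1$. Then take $\omega\le\nu/c_2$, where $\nu$ is given by Lemma~2 for $K$ and $\delta=\eta$. We obtain
\begin{equation}\label{track}
|z_s|\le c_1\eta<1,\qquad|U-\Psi(J)|\le\eta<1
\end{equation}
on $[0,\tau_1)$. Therefore $\tau_1=\infty$.

\textit{Step 3: energy gain over one period.} On $[\tau_0,\tau_0+2\pi]$, \eqref{osc} and \eqref{maxamp} give $a_I=\cos(\tau+\varphi)+O(\eta)$ for some phase $\varphi$. By \eqref{track} and the uniform continuity of $\Psi$ on $K$,
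\[
U=\Psi\big(\bar J+b\cos(\tau+\varphi)\big)+o(1)\qquad(\eta\to0).
\]
The error terms are uniform in $\tau$, in $\varphi$, and in the values of $\omega$ allowed in Step~2. Integrating $(a^2)'$ from \eqref{osc} yields
\[
a(\tau_0+2\pi)^2=1+\frac{2\eta}{m_0}\big[\mathcal N(\bar J,b)+o(1)\big].
\]
For small $\eta$ this exceeds $1$, contradicting \eqref{maxamp}. \qed

\subsection{Characterization of the Attainable Steady States}
\textit{Theorem 1:} Consider controllers satisfying Assumption~1.
\begin{enumerate}
\item[(a)] The operating set of a PnP controller is maximal monotone.
\item[(b)] The same holds if $f$ and $h$ are continuously differentiable and, on every admissible network, the closed loop has a unique equilibrium that is locally exponentially stable.
\item[(c)] Every maximal monotone set is the operating set of a PnP controller.
\end{enumerate}
Consequently, a set of desired operating points can be realized by a PnP controller if and only if it is monotone.

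\textit{Proof:} For $\varepsilon>0$, define a network $\mathcal M_\varepsilon$ with $n$ buses. DG $i$ feeds bus $i$ through a connector of resistance $\varepsilon$. Bus $i$ has conductance $\varepsilon$ and current load $J_i$. The buses are joined in a path by lines of resistance $1/\varepsilon$, and all inductances and capacitances equal one. Let $\dot x=F(x,J)$ be the closed loop on $\mathcal M_\varepsilon$. If $\mathcal L_0$ is the Laplacian of the path, any $(V,I)\in\mathcal S$ is an equilibrium for
\begin{equation}\label{base}
U=V-\varepsilon I,\qquad J=I-\varepsilon(U+\mathcal L_0U).
\end{equation}

(a) The network $\mathcal M_\varepsilon$ is admissible for all $J$, so Assumption~2 holds. We claim that
\begin{equation}\label{Psimono}
(J^1-J^0)^\top\big(\Psi(J^1)-\Psi(J^0)\big)\le0\qquad\forall J^0,J^1.
\end{equation}
Suppose not. Put $r=J^1-J^0$ and $g(t)=r^\top\Psi(J^0+tr)$, so that $g$ is continuous and $g(1)>g(0)$. As $\rho\to0^+$,
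\begin{align*}
&\int_0^1\mathcal N(J^0+tr,\rho r)\,dt\\
&\quad=\rho\int_0^{2\pi}\!\cos\vartheta\Big[\int_1^{1+\rho\cos\vartheta}\!\!g-\int_0^{\rho\cos\vartheta}\!\!g\Big]d\vartheta\\
&\quad=\pi\rho^2\,[g(1)-g(0)]+o(\rho^2).
\end{align*}
Hence $\mathcal N(\bar J,b)>0$ for some $\bar J$ and $b$.

For all $\eta$ and $\omega$, the network $\mathcal M_\varepsilon$ with the scaled ladder attached is admissible, and its closed loop is \eqref{loop}. The points of $\mathcal E(\bar J)\times\{0\}$ are equilibria. There are no others, because the network state at equilibrium is unique. By Definition~2 this set is GAS, which contradicts Proposition~1. This proves \eqref{Psimono}.

Apply \eqref{Psimono} to two points of $\mathcal S$ through \eqref{base}, and let $\varepsilon\to0$. The result is \eqref{mono}.

For maximality, let $\mathcal S\cup\{(V^*,I^*)\}$ be monotone. Choose the loads of $\mathcal M_1$ by \eqref{base} so that $(V^*,I^*)$ satisfies \eqref{dc}. The closed loop has an equilibrium $(V,I)\in\mathcal S$, and $I-I^*=Y(V-V^*)$. Since $Y\succ0$, \eqref{mono} forces $(V^*,I^*)=(V,I)\in\mathcal S$.

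(b) Here $\Psi$ is well defined, and it is continuously differentiable by the implicit function theorem. If \eqref{Psimono} fails, the mean value theorem gives $\bar J$ and $b$ with $b^\top\nabla\Psi(\bar J)b>0$, where $\nabla\Psi$ is the Jacobian. The linearization of $F$ at the equilibrium for $\bar J$ satisfies Assumption~2, and its describing function is $\pi b^\top\nabla\Psi(\bar J)b>0$. By Proposition~1, the linearization of \eqref{loop} is not Hurwitz for some $\eta$ and $\omega$. This contradicts exponential stability on an admissible network. The rest is as in (a).

(c) Let $\mathcal S$ be maximal monotone. Minty's theorem \cite{Minty62} states that, for every $v\in\R^n$, exactly one $(V,I)\in\mathcal S$ satisfies $V-I=v$, and that the map $\mathcal J:v\mapsto V$ is $1$-Lipschitz. In normalized units, take
\begin{equation}\label{central}
V=\mathcal J(\xi-I),\qquad\dot\xi=V-\xi.
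\end{equation}
The first equation says that $(V,I+\dot\xi)\in\mathcal S$, so the operating set is $\mathcal S$. By \eqref{mono}, $\tilde V^\top(\tilde I+\dot\xi)\le0$. Since $\tilde V=\tilde\xi+\dot\xi$, we get $\tilde\xi^\top\dot\xi\le-\tilde V^\top\tilde I-|\dot\xi|^2$. Thus (i) and (ii) of Lemma~1 hold with $\varrho=|V-\xi|^2$.

Minty's theorem in the coordinates $(Y^{1/2}V,Y^{-1/2}I)$ shows that exactly one point of $\mathcal S$ satisfies \eqref{dc}. So every admissible network has a unique equilibrium, and Lemma~1 applies. \qed

\textit{Remark 2:} The proof of necessity uses only networks with at most $3n$ buses. They may be slow and lightly damped. Theorem~1 therefore restricts guarantees that hold for all parameter values. It does not exclude designs tuned to a bounded family of networks, such as those based on time-scale separation.

\section{The Narrowest Voltage Band}
\subsection{Exact Dispatch}
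\textit{Theorem 2:} Let $\Delta>0$. A PnP controller that dispatches with margin $\Delta$ in the band $[V^-,V^+]$ exists if and only if
\begin{equation}\label{band}
V^+-V^-\ge\Lambda\Delta.
\end{equation}
Condition \eqref{band} is also necessary for the controllers of Theorem~1(b).

\textit{Proof: Necessity.} We sum \eqref{mono} along a chain of operating points, in the spirit of Rochet's argument in mechanism design \cite{Rochet}. For a partition $\mathcal P$ given by $d_-=d_0<\dots<d_m=d_+$, define
\begin{gather*}
q^k=\frac{\gamma(d_k)-\gamma(d_{k-1})}{d_k-d_{k-1}},\qquad
\ell_{\mathcal P}=\frac12\sum_{k=1}^{m-1}\|q^k-q^{k+1}\|_1,\\
\Lambda_{\mathcal P}=\ell_{\mathcal P}+2-\min_iq_i^1-\min_iq_i^m.
\end{gather*}
Let $i_0$ and $i_m$ be indices of smallest entries of $q^1$ and $q^m$. Put $s^0=\Delta e_{i_0}$ and $s^m=-\Delta e_{i_m}$. For $0<k<m$, put $s_i^k=\Delta$ if $q_i^k>q_i^{k+1}$ and $s_i^k=0$ otherwise. Let $V^k$ be the voltage that Definition~4 provides for $(d_k,s^k)$. Then
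\begin{align*}
(q^k-q^{k+1})^\top V^k&=\tfrac{\Delta}{2}\|q^k-q^{k+1}\|_1\quad(0<k<m),\\
(q^1)^\top V^0&=V^0_{i_0}-\Delta(1-q^1_{i_0}),\\
(q^m)^\top V^m&=V^m_{i_m}+\Delta(1-q^m_{i_m}).
\end{align*}
Summation by parts gives the identity
\begin{equation}\label{chain}
\sum_{k=1}^m(q^k)^\top(V^k-V^{k-1})=\Lambda_{\mathcal P}\Delta-\big(V^0_{i_0}-V^m_{i_m}\big).
\end{equation}
By Theorem~1, every term on the left is nonpositive. Hence $V^+-V^-\ge\Lambda_{\mathcal P}\Delta$.

Now let the mesh of $\mathcal P$ tend to zero. The piecewise linear interpolants converge uniformly to $\gamma$, so their second derivatives converge as distributions. By lower semicontinuity of total variation, $\liminf\ell_{\mathcal P}\ge\ell$. If $\ell<\infty$, then also $q^1\to p(d_-)$ and $q^m\to p(d_+)$. In either case \eqref{band} follows.

\textit{Sufficiency.} Let $\ell(d)$ be half the sum of the variations of the $p_i$ on $[d_-,d]$, so that $\ell(d_+)=\ell$. Define
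\begin{gather*}
\phi(d)=V^+-\Delta\big[1-\min_ip_i(d_-)+\ell(d)\big],\\
\mathcal S^*=\{(V,\gamma(d)):\spr V\le\Delta,\ p(d)^\top V=\phi(d)\},
\end{gather*}
where $d$ ranges over $[d_-,d_+]$. For every $d$ and $s$ as in Definition~4, one shift of $s$ gives a point of $\mathcal S^*$. By \eqref{elem},
\begin{equation}\label{single}
t\mapsto\phi(t)-p(t)^\top V\ \text{ is nonincreasing if }\spr V\le\Delta.
\end{equation}

Take $(V,\gamma(d))$ and $(V',\gamma(d'))$ in $\mathcal S^*$ with $d\le d'$. By \eqref{single}, $p(t)^\top V'\le\phi(t)\le p(t)^\top V$ for all $t\in[d,d']$. Integration over $t$ gives $(\gamma(d')-\gamma(d))^\top(V'-V)\le0$. So $\mathcal S^*$ is monotone, and Theorem~1 realizes it by a PnP controller.

It remains to locate the voltages. For $(V,\gamma(d))\in\mathcal S^*$, \eqref{single} gives $p(d_-)^\top V\le\phi(d_-)$ and $p(d_+)^\top V\ge\phi(d_+)$. By \eqref{elem},
\begin{equation}\label{inband}
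\begin{aligned}
V_i&\le\phi(d_-)+\Delta(1-p_i(d_-))\le V^+,\\
V_i&\ge\phi(d_+)-\Delta(1-p_i(d_+))\ge V^+-\Lambda\Delta.
\end{aligned}
\end{equation}
This completes the proof. \qed

In words, the mean voltage weighted by the participation factors has to fall by $\Delta\ell$ as the demand rises, and the boundary term in \eqref{Lambda} leaves room for the individual voltages around this mean. The next result identifies when the fall can be avoided.

\textit{Corollary 1:} Let $\one^\top w=1$ and $\Delta>0$. A PnP controller can dispatch with margin $\Delta$ in some band, with $w^\top V=V_{\rm nom}$ at all the operating points of Definition~4, if and only if $p(d)\equiv w$.

\textit{Proof:} If $p\equiv w$, use $\mathcal S^*$ with $\phi\equiv V_{\rm nom}$. Conversely, let $q$ be the chord slope of $\gamma$ between any $d<d'$. Take $V$ for $(d,0)$ and $V'$ for $(d',t(q-w))$, with $t>0$ small. Theorem~1 gives $q^\top(V'-V)\le0$, while $w^\top(V'-V)=0$. Since $\one^\top(q-w)=0$, subtraction gives $t|q-w|^2\le0$. Hence $q=w$. \qed

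For quadratic costs without active limits, $p_i$ is proportional to $1/\alpha_i$. The weights of \cite{Source} are thus the only possible ones. If $p$ changes anywhere in the demand range, for instance because one of several participating DGs saturates, no choice of weights works.

\subsection{Approximate Dispatch and Power Dispatch}
\textit{Corollary 2:} Relax Definition~4 by allowing, in place of $\gamma(d)$, any current $I$ with $\one^\top I=d$ and $\|I-\gamma(d)\|_1\le\epsilon$. Then every PnP controller meeting this requirement satisfies, for every partition $\mathcal P$,
\[
V^+-V^-\ge\Delta\Big[\Lambda_{\mathcal P}-\sum_{k=1}^m\frac{2\epsilon}{d_k-d_{k-1}}\Big].
\]
In particular, the infimal band width tends to $\Lambda\Delta$ as $\epsilon\to0$.

\textit{Proof:} Let $r^k$ be the current error at the $k$th point of the chain. The vector $r^k-r^{k-1}$ has zero sum and $1$-norm at most $2\epsilon$, and $\spr(V^k-V^{k-1})\le2\Delta$. By \eqref{mono} and \eqref{elem},
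\[
(d_k-d_{k-1})\,(q^k)^\top(V^k-V^{k-1})\le2\epsilon\Delta.
\]
Insert this in \eqref{chain}. For the last claim, let $\epsilon\to0$, refine $\mathcal P$, and use the sufficiency part of Theorem~2. \qed

\textit{Corollary 3:} Let $\gamma\ge0$ be piecewise linear and let it prescribe the powers $V_iI_i$. In Definition~4, replace $I_i$ by $V_iI_i$ and $V_i$ by $\ln V_i$. Then the infimal logarithmic band width $\Gamma$ over PnP controllers satisfies
\[
\Lambda\Delta-O(\Delta^2)\le\Gamma\le\Lambda\Delta\qquad(\Delta\to0).
\]

\textit{Proof:} For two operating points with powers $P,P'\ge0$, put $v_i=\ln(V_i/V_i')$. Then
\begin{align*}
(V-V')^\top(I-I')&=\sum_i\big[P_i(1-e^{-v_i})+P_i'(1-e^{v_i})\big]\\
&=(P-P')^\top v-\rho,
\end{align*}
where $\rho\ge0$, and $\rho=O(|v|^2)$ for bounded powers and small $v$. The set $\mathcal S^*$, read in the variables $(\ln V,P)$, is therefore also monotone in $(V,I)$. This gives the upper bound. For the lower bound it suffices to consider bands of width at most $\Lambda\Delta$, for which $\rho=O(\Delta^2)$. Apply \eqref{chain} to $\ln V$, with the partition at the breakpoints of $\gamma$, where $\Lambda_{\mathcal P}=\Lambda$. Each of the $m$ terms on its left is at most $O(\Delta^2)$. \qed

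\section{Distributed Controller Design, Stability, and Equilibrium Analysis}
The controller \eqref{central} is centralized in general. We now attain \eqref{band} with neighbor-to-neighbor communication.

\subsection{The Layered Consensus Controller}
\textit{Assumption 3:} The curve $\gamma$ is piecewise linear, with breakpoints $d_-=d_0<\dots<d_m=d_+$ and slopes $p^1,\dots,p^m$, where consecutive slopes differ. The DGs communicate over a connected undirected graph with weights $a_{ij}$ and Laplacian $\mathcal L$.

We assign one \textit{layer} to each segment of $\gamma$. Layer $k$ has the current increment $w^k=\gamma(d_k)-\gamma(d_{k-1})$ and a voltage set point $\phi_k$, given by
\begin{equation}\label{setpoints}
\begin{aligned}
\phi_1&=V^+-\Delta\big(1-\min_ip_i^1\big),\\
\phi_{k+1}&=\phi_k-\tfrac{\Delta}{2}\|p^{k+1}-p^k\|_1.
\end{aligned}
\end{equation}
With gains $c,T,\kappa>0$, DG $i$ implements
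\begin{subequations}\label{dist}
\begin{align}
c\dot V_i&=\gamma_i(d_0)+\textstyle\sum_kw_i^ky_i^k-I_i,\\
T\dot\theta_i^k&=y_i^k-\theta_i^k,\qquad y_i^k=\sat(\theta_i^k+\kappa u_i^k),\label{distb}\\
\dot\mu_i^k&=\textstyle\sum_ja_{ij}(y_i^k-y_j^k),\\
u_i^k&=w_i^k(\phi_k-V_i)-\textstyle\sum_ja_{ij}(\mu_i^k-\mu_j^k),
\end{align}
\end{subequations}
where $\sat$ is the projection onto $[0,1]$. The variable $y_i^k$ is the local estimate of the fraction of layer $k$ in use. Neighbors exchange $y^k$ and $\mu^k$, and there is no algebraic loop. The mean of $\mu^k$ is conserved and has no effect on the other variables, so we take $\one^\top\mu^k=0$. The controller satisfies Assumption~1.

\subsection{Stability Analysis}
Put $\sigma_k(V)=(w^k)^\top(\phi_k\one-V)$.

\textit{Proposition 2:} Let the communication graph be connected. For all positive gains and all values of $\phi_k$ and $w^k$, the controller \eqref{dist} is PnP, and on an admissible network every solution converges to an equilibrium. Its operating set consists of the pairs $(V,I)$ with
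\begin{equation}\label{layers}
I=\gamma(d_0)+\sum_k\vartheta_kw^k,\quad
\vartheta_k\in\begin{cases}\{1\},&\sigma_k(V)>0,\\ [0,1],&\sigma_k(V)=0,\\ \{0\},&\sigma_k(V)<0.\end{cases}
\end{equation}

\textit{Proof:} Let $N(y)$ be the normal cone of $[0,1]$ at $y$. The equation for $y_i^k$ in \eqref{distb} is equivalent to
\begin{equation}\label{cone}
\kappa u_i^k-T\dot\theta_i^k\in N(y_i^k).
\end{equation}
In a steady state, $y^k=\theta^k=\vartheta_k\one$ and $u_i^k\in N(\vartheta_k)$ for all $i$. Summing over $i$ gives $\sigma_k(V)\in N(\vartheta_k)$, which is \eqref{layers}. Conversely, given \eqref{layers}, we can choose $\mu^k$ so that $u^k=\sigma_k(V)\one/n$, because the range of $\mathcal L$ is $\one^\perp$. This is a steady state.

Relation \eqref{layers} says that $-I\in\partial\Phi(V)$ for the convex function
\[
\Phi(V)=-\gamma(d_0)^\top V+\sum_k\max\{0,\sigma_k(V)\}.
\]
On an admissible network, the equilibrium voltage is therefore the unique minimizer of $\Phi(V)+\frac12V^\top YV+(I^0)^\top V$, which exists. The set of equilibria is bounded. Indeed, $\theta_i^k\in[0,1]$, and for each $k$ the numbers $u_i^k$ have a common sign and the fixed sum $\sigma_k(V)$. This bounds $\mathcal L\mu^k$ and hence $\mu^k$.

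Fix a steady state. By \eqref{cone} and the monotonicity of $N$, we have $\tilde y_i^k(\kappa\tilde u_i^k-T\dot\theta_i^k)\ge0$. Since $\tilde y_i^k=\tilde\theta_i^k+T\dot\theta_i^k$, this gives
\[
\frac T\kappa\tilde\theta_i^k\dot\theta_i^k\le\tilde y_i^k\tilde u_i^k-\frac1\kappa(y_i^k-\theta_i^k)^2.
\]
Consider the storage function
\[
H_c=\frac c2|\tilde V|^2+\sum_k\Big(\frac{T}{2\kappa}|\tilde\theta^k|^2+\frac12|\tilde\mu^k|^2\Big).
\]
In its derivative, the terms $w_i^k\tilde V_i\tilde y_i^k$ cancel in pairs, and so do the terms $(\tilde\mu^k)^\top\mathcal L\tilde y^k$. Hence
\[
\dot H_c\le-\tilde V^\top\tilde I-\varrho,\qquad\varrho=\frac1\kappa\sum_k|y^k-\theta^k|^2.
\]
If $\varrho=0$ along a bounded solution, then $y^k=\theta^k$ is constant. So $\dot\mu^k$ is constant, and it must vanish. Lemma~1 now applies. \qed

\textit{Corollary 4:} Add constant power loads to an admissible network controlled by \eqref{dist}. Suppose that an equilibrium has $\bar U>0$, and $G_k\bar U_k^2>P_k$ at every bus with $P_k>0$. Then it is Lyapunov stable, and nearby solutions converge to equilibria with the same network state.

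\textit{Proof:} As in \cite{Source}, the inequality \eqref{Hdot} holds with $G_k$ replaced by $G_k-P_k/(\bar U_kU_k)$. On a small sublevel set of $H$, these numbers are nonnegative and at least one is positive. The proof of Lemma~1 applies within that set. \qed

\subsection{Equilibrium Analysis}
\textit{Theorem 3:} Under Assumption~3, the PnP controller \eqref{setpoints}--\eqref{dist} dispatches with margin $\Delta$ in the band $[V^+-\Lambda\Delta,V^+]$, which is the narrowest possible. Moreover, the following statements hold at each of its operating points, with $d=\one^\top I$.
\begin{enumerate}
\item[(a)] The capacity limits are respected: $\gamma(d_-)\le I\le\gamma(d_+)$.
\item[(b)] If $\spr V<\Delta$, then $I=\gamma(d)$.
\item[(c)] If $\spr V<\Delta$ and $d_-<d<d_+$, then all $V_i$ lie in the band.
\end{enumerate}

\textit{Proof:} The set points \eqref{setpoints} are the values of $\phi(d)$ on the segments of $\gamma$. The sign of $\sigma_k(V)$ is that of $\phi_k-(p^k)^\top V$. By \eqref{elem}, the latter sequence is nonincreasing in $k$ if $\spr V\le\Delta$, and strictly decreasing if $\spr V<\Delta$.

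At a point of $\mathcal S^*$, the sequence vanishes at the segment $k$ containing $d$. So \eqref{layers} permits $\vartheta_j=1$ for $j<k$, $\vartheta_j=0$ for $j>k$, and any $\vartheta_k\in[0,1]$. Hence $\mathcal S^*$ lies in the operating set, and the first claim follows from the proof of Theorem~2.

Statement (a) follows from \eqref{layers} and $w^k\ge0$. If $\spr V<\Delta$, strict decrease forces $(\vartheta_1,\dots,\vartheta_m)$ to consist of ones, then at most one fractional entry, then zeros. This gives (b). In case (c), we have $\vartheta_1>0$ and $\vartheta_m<1$. Thus $(p^1)^\top V\le\phi_1$ and $(p^m)^\top V\ge\phi_m$, and \eqref{inband} applies. \qed

\textit{Remark 3:} The increments and set points depend on the costs and limits of all DGs, but not on the network. If a DG is added or removed and the communication graph stays connected, Proposition~2 guarantees stability without retuning. These data must be recomputed to retain the optimal margin. Statements (a)--(c) concern steady states, not transients.

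\section{Case Studies and Results}
The following values are computed from \eqref{Lambda}; no simulations are involved. For quadratic costs, $p_i$ is proportional to $1/\alpha_i$ among the DGs that are not at a limit. When a single DG joins or leaves this group, $\ell$ grows by its participation factor in the larger group.

\subsection{Straight Dispatch Curves}
For proportional sharing, or quadratic costs without active limits, $\ell=0$ and $\Lambda=2(1-\min_ip_i)$. This exceeds $1$ unless there are exactly two DGs with equal shares. Apart from that case, no PnP controller can share exactly whenever the required voltage differences fit in the band.

\subsection{Capacity Limits and Merit Order}
Take $n$ DGs with identical quadratic costs, zero lower limits and distinct ratings, over their full demand range. They saturate one at a time, so
\[
\ell=\sum_{k=2}^n\frac1k,\qquad\Lambda=1+\sum_{k=1}^{n-1}\frac1k.
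\]
The required band thus grows like $\Delta\ln n$.

For merit-order dispatch, the slopes $p^k$ are distinct unit vectors, so $\Lambda=n+1$. Each layer then involves a single DG and can be run by that DG without communication. The set points are $\Delta$ apart, as in dc-bus signaling \cite{DBS}. By Theorem~2, no PnP controller achieves a narrower band, however much it communicates.

\subsection{A Six-Generator Test System}
Consider the costs and ratings in \cite[Table~I]{Source}, with zero lower limits. As the demand rises from $0$ to $63$~A, the DGs start in the order $1,3,5,4,6,2$ and saturate in the order $1,3,2,5,6,4$. The five starts after the first contribute $0.444$, $0.270$, $0.188$, $0.141$ and $0.106$ to $\ell$. The five saturations before the last contribute $0.253$, $0.270$, $0.195$, $0.384$ and $0.467$. Table~\ref{tab} gives the largest margin in a band of $\pm5\%$ around $48$~V. Covering the full demand range reduces this margin by a factor of about $2.6$.

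\begin{table}
\centering
\caption{Largest margin of a PnP controller in a $4.8$-V band}
\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
Demand range & Layers & $\ell$ & $\Lambda$ & Largest $\Delta$\\ \hline
$2.4$--$58$ A (no active limit) & 1 & 0 & 1.79 & 2.69 V\\ \hline
$0$--$63$ A (full range) & 11 & 2.72 & 4.72 & 1.02 V\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
For finite-dimensional, time-invariant, locally Lipschitz controllers that measure only the generator terminals, a steady-state objective is compatible with stability on all admissible dc networks exactly when it is monotone. For economic current dispatch, this gives the narrowest voltage band, $\Lambda\Delta$, and shows that a nominal weighted average voltage requires constant participation factors. For piecewise quadratic costs with capacity limits, a distributed controller attains this band with no condition on its gains. The optimal band remains to be determined for network families with bounded parameters, for controllers with sensors inside the network, and for a fixed nonzero dispatch error.

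\begin{thebibliography}{99}
\bibitem{Meng} L. Meng \emph{et al.}, ``Review on control of dc microgrids and multiple microgrid clusters,'' \emph{IEEE J. Emerg. Sel. Top. Power Electron.}, vol. 5, no. 3, pp. 928--948, 2017.

\bibitem{SimpsonPorco} J. W. Simpson-Porco, Q. Shafiee, F. D\"orfler, J. C. Vasquez, J. M. Guerrero, and F. Bullo, ``Secondary frequency and voltage control of islanded microgrids via distributed averaging,'' \emph{IEEE Trans. Ind. Electron.}, vol. 62, no. 11, pp. 7025--7038, 2015.

\bibitem{Trip} S. Trip, M. Cucuzzella, X. Cheng, and J. Scherpen, ``Distributed averaging control for voltage regulation and current sharing in dc microgrids,'' \emph{IEEE Control Syst. Lett.}, vol. 3, no. 1, pp. 174--179, 2019.

\bibitem{Nahata} P. Nahata, M. S. Turan, and G. Ferrari-Trecate, ``Consensus-based current sharing and voltage balancing in dc microgrids with exponential loads,'' arXiv:2007.10134, 2020.

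\bibitem{DePersis} C. De Persis, E. R. A. Weitenberg, and F. D\"orfler, ``A power consensus algorithm for dc microgrids,'' \emph{Automatica}, vol. 89, pp. 364--375, 2018.

\bibitem{Source} B. Abdolmaleki and G. Bergna-Diaz, ``Distributed control and optimization of dc microgrids: A port-Hamiltonian approach,'' arXiv:2108.12341, 2021.

\bibitem{Skaga} C. Skaga, M. S. Sadabadi, and G. Bergna-Diaz, ``DC microgrids with nested nonlinear distributed control: Scalable large-signal stability and voltage containment,'' arXiv:2602.14725, 2026.

\bibitem{Chen} X. Chen, K. Terhorst-Kluge, L. D\"orschel, and H. Vallery, ``Distributed economic dispatch in lossy dc microgrids: A determinant identity and price feedback across weakly communicating areas,'' arXiv:2612.42762.

\bibitem{Minty60} G. J. Minty, ``Monotone networks,'' \emph{Proc. Roy. Soc. London A}, vol. 257, pp. 194--212, 1960.

\bibitem{Hines} G. H. Hines, M. Arcak, and A. K. Packard, ``Equilibrium-independent passivity: A new definition and numerical certification,'' \emph{Automatica}, vol. 47, no. 9, pp. 1949--1956, 2011.

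\bibitem{Burger} M. B\"urger, D. Zelazo, and F. Allg\"ower, ``Duality and network theory in passivity-based cooperative control,'' \emph{Automatica}, vol. 50, no. 8, pp. 2051--2061, 2014.

\bibitem{Laib} K. Laib, J. Watson, Y. Ojo, and I. Lestas, ``Decentralized stability conditions for dc microgrids: Beyond passivity approaches,'' \emph{Automatica}, vol. 149, 2023.

\bibitem{Colgate} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, no. 1, pp. 65--88, 1988.

\bibitem{Khong} S. Z. Khong and A. van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' arXiv:1707.00148, 2018.

\bibitem{Stramigioli} S. Stramigioli, ``Energy-aware robotics,'' in \emph{Mathematical Control Theory I}. Springer, 2015, pp. 37--50.

\bibitem{Stegink} T. Stegink, C. De Persis, and A. van der Schaft, ``A unifying energy-based approach to stability of power grids with market dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 6, pp. 2612--2622, 2017.

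\bibitem{DBS} J. Sch\"onberger, R. Duke, and S. D. Round, ``DC-bus signaling: A distributed control strategy for a hybrid renewable nanogrid,'' \emph{IEEE Trans. Ind. Electron.}, vol. 53, no. 5, pp. 1453--1460, 2006.

\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{LSW} Y. Lin, E. D. Sontag, and Y. Wang, ``A smooth converse Lyapunov theorem for robust stability,'' \emph{SIAM J. Control Optim.}, vol. 34, no. 1, pp. 124--160, 1996.

\bibitem{Minty62} G. J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol. 29, pp. 341--346, 1962.

\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol. 16, no. 2, pp. 191--200, 1987.
\end{thebibliography}

\end{document}
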